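# Top-$K$ Recovery from Choice Data at the Exact Threshold, Without Knowing the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many passively collected choices are needed to identify the $K$ best of $n$ items. Nguyen (2022) gave a sample complexity bound for the choice-based Borda count under random utility models, and matched it up to a constant factor on one family of logit models. We determine the sample complexity of each individual instance. Our result holds for any fixed menu size, any fixed noise law satisfying a mild regularity condition, any $K$ and any bounded utilities. The threshold is an explicit formula involving all the utilities. We attain it with an almost linear time algorithm that knows neither the noise law nor the utilities. Whenever an estimator that is told both can recover the top $K$ labels from $N$ samples with probability tending to one, our algorithm does so from $(1+\varepsilon)N$ samples. The algorithm also keeps Nguyen's finite-sample guarantee in its full generality. In contrast, the Borda count can miss the threshold by an arbitrarily large factor.

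## 1 Introduction

Purchase logs, click logs and ballots record which item a person selected from a menu. A common use of such records is to find the $K$ best items in a universe of $n$. The usual generative model is a random utility model with independent and identically distributed noise (IID-RUM). The multinomial logit (MNL) and probit models are special cases, but the statistician seldom knows which noise law is at work.

Nguyen (2022, Theorem 4.4) showed that counting wins solves this problem without knowledge of the noise. Suppose that menus of size $m$ are sampled uniformly and each item appears in $d$ menus on average. Let $\tau_i$ be the probability that the $i$-th best item is chosen from a random menu containing it. Then the $K$ most frequently chosen items are the right ones with probability $1-O(K/n^2)$, provided that

$$d\ \ge\ 8\log n\cdot\frac{\tau_K+\tau_{K+1}}{(\tau_K-\tau_{K+1})^2}.\tag{1}$$

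**Our motivation:** The lower bound that accompanies (1) concerns MNL models with two utility levels, and it is tight only up to a constant. It does not say how much data a given model requires. Nor does it say what is lost by not knowing the noise, or by ignoring which opponents an item faced. We answer these three questions.

**Our contributions:**

- In Sections 4 and 5 we find the threshold $d^*$ for exact recovery on each instance of a regular choice model. One algorithm attains it for all such models, and no estimator can go below it, even one that knows the model. The result covers constant utility gaps, where $\Theta(n\log n)$ samples are needed, as well as arbitrarily small gaps. It also covers some models with dependent noise. For all the models treated by Nguyen, regular or not, the same algorithm succeeds under (1), even with 7 in place of 8.
- In Section 6 we compute the exact effect of the menu size when the utilities are close together. Larger menus help under Gumbel and normal noise, and hurt under exponential noise.
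- In Section 7 we prove that the Borda count does not attain $d^*$. For every menu size, the factor it loses is unbounded over MNL instances.

The threshold results are asymptotic in $n$. They keep the menu size, the noise law and the range of the utilities fixed.

### 1.1 Related works

Counting was shown to be minimax optimal up to constants for pairwise comparisons by Shah and Wainwright (2018). It was analyzed for $m$-wise partial rankings by Chen, Zhou, Tian and Shen (2022). For logit models, guarantees up to constants are known for likelihood and spectral methods, with pairs (Chen, Fan, Ma and Wang, 2019; Yang and Ma, 2026) and with larger menus (Fan et al., 2022, 2023). He (2021) studies constants for full ranking from pairs. Chen, Li and Mao (2018) and Goldberger and Rudi (2026) obtain instance-dependent results when the comparisons are chosen actively.

The sharpest earlier result we know for passive top-$K$ recovery is due to Chen, Gao and Zhang (2022). They find the leading constant for $m=2$ and a known logistic link, in the worst case over bounded utilities. Their lower bound assumes that each observed pair is compared $\Omega(\log^8 n)$ times. Our threshold holds instance by instance, for every fixed $m$, with unknown noise and with no condition on repetitions.

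Chen, Gopi, Mao and Schneider (2017) compare algorithms with the same informed estimator that we use. Over all strongly stochastically transitive pairwise models, they show that the best competitive ratio is $\tilde\Theta(\sqrt n)$. For regular models and vanishing error probability, we obtain the ratio $1+\varepsilon$.

Several ingredients come from elsewhere. The Chernoff–Hellinger divergence, and the idea of computing degree profiles from a pilot classification, are due to Abbe and Sandon (2015a,b) in community detection. Comparing two items by coordinatewise domination appears in Chen, Gopi, Mao and Schneider (2017). Ranking along directed paths resembles the voting rule of Schulze (2011). Our Lemma A.1 is in the spirit of Penrose's (1998) theorem that a Gaussian sample has no large gaps.

## 2 Notations and problem formulation

The items have partworths $U_1\ge\dots\ge U_n$, with gap $\delta=U_K-U_{K+1}>0$. The items of $\mathcal S^*=\{1,\dots,K\}$ are *top* items and the others are *bottom* items. An estimator sees the items under arbitrary labels and succeeds if it outputs $\mathcal S^*$. The *depth* of an item is its distance in rank from the cutoff:

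$$r_i=K+1-i\quad(i\le K),\qquad r_j=j-K\quad(j>K).$$

Item $i$ is chosen from a menu $S$ of size $m$ with probability $\rho(i|S)$. In an IID-RUM, the chosen item maximizes $U_i+\epsilon_i$, where the $\epsilon_i$ are independent with distribution function $F$ and density $f$.

**Definition 1.** A choice model with partworths in $[0,B]$ is *regular* if $\rho(i|S)=G(U_i;(U_j)_{j\in S\setminus\{i\}})$ for a continuously differentiable $G:[0,B]^m\to(0,1)$ with the following properties. It is symmetric in its last $m-1$ arguments and has a strictly negative partial derivative in each of them. The $m$ choice probabilities that it assigns to any $m$ partworths sum to one.

**Lemma 2.1.** *Suppose that $f$ is square integrable and is positive on a dense open subset of some half-line $(x_0,\infty)$. Then the IID-RUM is regular for all $m$ and $B$.*

This covers exponential noise and every bounded continuous density with full support, such as the Gumbel, normal and Cauchy densities. Independence is not essential. Multiply all the noise terms of a probit model by one independent random scale $\zeta>0$ with $\mathbb E[1/\zeta]<\infty$. The result is regular by dominated convergence, so multivariate $t$ noise is covered too.

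Except in Theorem 4.4, the model is regular, $m,B,G$ are fixed, and $n\to\infty$. The integer $K$, the partworths and the sampling design may depend on $n$ in any way. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $m,B,G$ unless stated otherwise. We write $\|\cdot\|$ for the maximum norm and $\preceq$ for the coordinatewise order. A scalar added to a vector is added to every coordinate. The $K$-th largest entry of a vector $W$ is $W_{(K)}$.

## 3 The profile Borda algorithm

The algorithm uses a Borda count on a small pilot sample to group items of similar strength. It then describes each item by its wins and losses against each combination of groups. Finally, it looks for $K$ items none of which is nearly dominated by an outside item. It never estimates the noise law.

**Algorithm 1.** *Input:* the choice data, $K$, and the expected number $d$ of menus per item. Put $M=\lceil\log\log n\rceil$.

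1. **Count.** Let $W_i$ be the number of times that $i$ is chosen. If $\sqrt{W_{(K)}}-\sqrt{W_{(K+1)}}>\frac1{10}\sqrt{\log n}$, return the $K$ items with the most wins.
2. **Pilot.** Move each sample to a pilot set independently with probability $\gamma=\min\{1/2,d^{-2/3}\}$. Put $\hat\tau_i=\min\{1,(\text{pilot wins of }i)/(\gamma d)\}$.
3. **Profiles.** For each level $L=1,\dots,M$, do the following.
   - Place item $i$ in bin $\lfloor L(\hat\tau_i-\hat\tau_{(K)})+\frac12\rfloor$. Merge all bins with fewer than $n/(L+1)^2$ items into a largest bin.
   - Each non-pilot sample containing $i$ gives $i$ a *mark*. The mark records the multiset of bins of the other $m-1$ items, together with either "won" or the bin of the item that beat $i$.
   - Let $X_{iz}$ be the number of marks $z$ that $i$ receives. Put $\sigma_z=1$ for winning marks and $\sigma_z=-1$ for losing marks. The *profile* $Y_i$ has coordinates $Y_{iz}=\sigma_zX_{iz}/\sqrt d$.
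4. **Cut.** For $x=M,M-1,\dots,1$, and within each $x$ for $L=1,\dots,M$, form the digraph $\mathcal G_{x,L}$. It has an arc $a\to b$ whenever $Y_b\preceq Y_a+xL^m$ at level $L$. List its strongly connected components in a topological order. If an initial segment of the list contains exactly $K$ items, return them.
5. If nothing has been returned, return $K$ items with the most wins.

At level $L$ there are at most $L+1$ bins and $q\le m(L+1)^{m-1}$ possible marks. For fixed $m$, a direct implementation on $N$ samples takes time $(N+n^2)(\log\log n)^{O(1)}$.

This can be reduced to $(N+n)n^{o(1)}$. The out-neighbors of an item are the profiles in an orthant. A range tree writes each orthant as a union of $(C\log n)^q=n^{o(1)}$ canonical sets, and all canonical sets together have size $n^{1+o(1)}$ (de Berg et al., 2008, Chapter 5). Routing the arcs through one auxiliary vertex per canonical set preserves reachability.

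## 4 Sample complexity bound

We describe the sampling model, define the threshold, and then state the guarantees. All proofs are in Appendix A.

### 4.1 The sampling model

We use the design of Nguyen (2022). There are $R$ rounds, and a *slot* is a pair consisting of a round and a menu of size $m$. Each slot is offered independently with probability $p\in(0,1]$, and each offered slot yields an independent choice. Thus

$$d=pR\binom{n-1}{m-1},$$

and the expected sample size is $nd/m$. The Borda score $\tau_i$ is the average of $\rho(i|S)$ over the menus containing $i$.

### 4.2 The recovery threshold

Consider an item of partworth $u$ facing opponents with partworths $\mathbf v=(v_1,\dots,v_{m-1})$. Let $g_0(u,\mathbf v)$ be the probability that it wins, and let $g_k(u,\mathbf v)$ be the probability that opponent $k$ wins. Let $\mathbf V$ list the partworths of $m-1$ independent uniformly random items. The Chernoff–Hellinger divergence of order $s$ between partworths $u$ and $v$ is

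$$H_s(u,v)=1-\mathbb E\sum_{k=0}^{m-1}g_k(u,\mathbf V)^s\,g_k(v,\mathbf V)^{1-s}.$$

**Definition 2.** The *recovery threshold* of an instance is

$$d^*=\max_{i\le K<j}\ \inf_{0<s<1}\ \frac{s\log r_i+(1-s)\log r_j}{H_s(U_i,U_j)}.$$

The depths appear because $r_i$ top items are at least as close to the cutoff as $i$, and $r_j$ bottom items are at least as close as $j$. We show in Appendix A.1 that

$$d^*\asymp\max_{i\le K<j}\frac{\log(r_ir_j)}{(U_i-U_j)^2},\qquad\text{and hence}\qquad d^*\ge c\log n.\tag{2}$$

### 4.3 Exact top-$K$ recovery

The first lemma rules out wrong answers. An item with an unusual profile is linked to a typical profile by a chain of other items, so it cannot be cut off from its own side.

**Lemma 4.1.** *Assume $d\ge d^*$. For every sufficiently large constant $x_0$, the following hold with probability at least $1-2e^{-x_0/3}-o(1)$. Step 1 does not return a wrong set. In every graph $\mathcal G_{x,L}$ with $x\ge x_0$ and $L\le M$, each top item has a directed path to each bottom item.*

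The second lemma shows that the true cut is visible above the threshold.

**Lemma 4.2.** *Fix $\varepsilon>0$, and assume $d\ge(1+\varepsilon)d^*$ and $d\delta^2\to\infty$. There are a level $L$ and a constant $c_\varepsilon>0$, both independent of $n$, such that with probability tending to one*

$$\max_z\,(Y_{iz}-Y_{jz})\ge c_\varepsilon\sqrt d\,\delta\qquad\text{for all }i\le K<j.$$

Together they give our main theorem.

**Theorem 4.3.** *Consider any regular choice model and fix $\varepsilon>0$. If*

$$d\ge(1+\varepsilon)d^*\qquad\text{and}\qquad d\delta^2\to\infty,$$

*then Algorithm 1 returns $\mathcal S^*$ with probability tending to one.*

Section 5 shows that neither condition can be weakened. The second is needed just to order items $K$ and $K+1$. It follows from the first whenever $d^*\delta^2\to\infty$. By (2), this is the case if a growing number of items lie within $O(\delta)$ of the cutoff.

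The algorithm gives up nothing outside the regular setting.

**Theorem 4.4.** *Let $n,m,K$ be arbitrary. Consider any choice model with $\tau_1\ge\dots\ge\tau_K>\tau_{K+1}\ge\dots\ge\tau_n$, which includes every Borda-consistent IID-RUM in Nguyen's sense. If (1) holds with 7 in place of 8, then Algorithm 1 returns $\mathcal S^*$ with probability at least $1-K/n^2$.*

## 5 Information-theoretic lower bound

Our lower bound applies to the given instance, so no hard instance has to be constructed. Label the items by a uniformly random permutation. An *informed estimator* is told $G$, $K$, $p$, $R$ and the list $U_1,\dots,U_n$. Only the labeling is hidden from it.

**Theorem 5.1.** *Consider any regular choice model and fix $\varepsilon>0$.*

*(a) If $d\le(1-\varepsilon)d^*$ and $d^*\delta^2\to\infty$, then the success probability of every informed estimator tends to zero.*

*(b) If $d\delta^2$ stays bounded, then the failure probability of every informed estimator is bounded away from zero.*

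So when $d^*\delta^2\to\infty$, the best success probability jumps from zero to one at $d^*$. In every regime, we have the following optimality statement.

**Corollary 5.2.** *Consider any sequence of instances of a regular model and fix $\varepsilon>0$. Suppose that some informed estimator succeeds with probability tending to one at expected sample size $N$. Then so does Algorithm 1, at any expected sample size of at least $(1+\varepsilon)N$.*

## 6 The role of the menu size $m$

For small gaps, the threshold is governed by a Fisher information. Put

$$I=\mathbb E\sum_{k=0}^{m-1}\frac{(\partial_ug_k(U_K,\mathbf V))^2}{g_k(U_K,\mathbf V)},\qquad \Gamma=\Big(\sqrt{\log K}+\sqrt{\log(n-K)}\Big)^2.$$

Call the cutoff *crowded* if at least $Kn^{-o(1)}$ top items have partworth $U_K+o(\delta)$, and at least $(n-K)n^{-o(1)}$ bottom items have partworth $U_{K+1}-o(\delta)$.

**Theorem 6.1.** *If $\delta\to0$, then $d^*\le(2+o(1))\Gamma/(I\delta^2)$, with equality when the cutoff is crowded. For an IID-RUM as in Lemma 2.1, with a crowded cutoff and $U_1-U_n\to0$, the critical sample size is*

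$$\frac{nd^*}{m}=(2+o(1))\frac{n\Gamma}{c_m\delta^2},\qquad c_m=m^3(m-1)\Big(\int f^2F^{m-2}\Big)^2.$$

| Standard noise | $c_m$ | Effect of larger menus |
|---|---|---|
| Gumbel | $(m-1)/m$ | saves a factor of at most 2 |
| Normal | $\frac m{m-1}(\mathbb E\max_{i\le m}\epsilon_i)^2\sim2\log m$ | unbounded saving |
| Exponential | $m/(m-1)$ | costs a factor of at most 2 |
| Cauchy | $\sim4\pi^2/m^2$ | unbounded cost |

Here $\sim$ describes the constants $c_m$ as $m$ grows. On these instances, the first row makes exact the factor $1+\frac1{m-1}$ that Nguyen (2022, Theorem 6.1) obtained up to constants. The other rows show that this behavior depends on the noise.

## 7 Connections to commonly used ranking algorithms

For $m=2$ and Gumbel noise, $I$ is the average over $j$ of the logistic density at $U_K-U_j$. The effective variance of Chen, Gao and Zhang (2022) is the worst-case value of $1/I$. So Algorithm 1 attains the threshold that they prove for maximum likelihood, although it is not told that the model is logistic.

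The Borda count falls short. Put $\tau(u)=\mathbb E\,g_0(u,\mathbf V)$ and

$$\mathcal R=\frac{I\,\tau(U_K)}{\tau'(U_K)^2}.$$

**Theorem 7.1.** *Fix $\varepsilon>0$. Suppose that the cutoff is crowded, $\delta\to0$ and $p\to0$. If $d^*\le d\le(1-\varepsilon)\mathcal Rd^*$, then the success probability of the Borda count tends to zero. We always have $\mathcal R\ge1/(1-\tau(U_K))$. For each $m$, there are MNL instances of this kind on which $\mathcal R$ exceeds any given constant.*

Hence Theorem 4.3 could not have been obtained by a sharper analysis of the Borda count.

## 8 Conclusion

For regular choice models, we have found the sample complexity of exact top-$K$ recovery on every instance. Not knowing the noise law costs nothing to first order. The exact threshold remains open when the menu size or the range of the partworths grows with $n$, where we prove only Theorem 4.4. The slack in Step 4 was chosen for the asymptotic analysis, and we have not studied the practical performance of the algorithm.

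## A Proofs

Appendix A.1 collects facts about regular models and two probabilistic tools. Appendices A.2–A.4 prove the upper bounds, A.5 proves the lower bound, and A.6 proves the results of Sections 6 and 7.

### A.1 Properties of regular models

**Proof of Lemma 2.1.** We have $G(u;\mathbf v)=\int f(x-u)\prod_kF(x-v_k)\,dx$. By Fubini's theorem, its increments in $v_k$ are integrals of

$$-\int f(x-u)f(x-v_k)\prod_{l\ne k}F(x-v_l)\,dx.$$

This expression is jointly continuous in $(u,\mathbf v)$, because translation is continuous in $L^2$ and $F$ is uniformly continuous. It is therefore $\partial_{v_k}G$. Since $G$ depends only on the differences $v_k-u$, it is continuously differentiable. Both integrands above are positive on a dense open subset of a half-line, so $G>0$ and $\partial_{v_k}G<0$. Symmetry is clear, and the probabilities sum to one because ties have probability zero. ∎

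In a regular model, compactness and $\sum_kg_k=1$ give

$$g_k\asymp1,\qquad \partial_ug_0\asymp1,\qquad -\partial_ug_k\asymp1\ \ (k\ge1).\tag{3}$$

In particular $\tau'(u)\asymp1$. For real $s$ and $x,y>0$, let $\phi_s(x,y)=sx+(1-s)y-x^sy^{1-s}$. Then $H_s(u,v)=\mathbb E\sum_k\phi_s(g_k(u,\mathbf V),g_k(v,\mathbf V))$. Taylor's formula in $x$ gives

$$\phi_s(x,y)=s(1-s)(x-y)^2\chi(s,x,y),\qquad \chi=\int_0^1(1-t)\,y^{1-s}\big(y+t(x-y)\big)^{s-2}dt.\tag{4}$$

The function $\chi$ is smooth, positive and homogeneous of degree $-1$ in $(x,y)$, with $\chi(s,x,x)=1/(2x)$. Put $J_s=H_s/(s(1-s))$. By (3) and (4), uniformly over $s,s'\in(0,1)$ and $u\neq v$,

$$J_s(u,v)\asymp(u-v)^2,\qquad J_{s'}(u,v)=\big(1+O(|s-s'|)\big)J_s(u,v).\tag{5}$$

The ratio in Definition 2 equals $Q_s/J_s(U_i,U_j)$, where

$$Q_s=\frac{\log r_i}{1-s}+\frac{\log r_j}{s},\qquad \inf_sQ_s=\big(\sqrt{\log r_i}+\sqrt{\log r_j}\big)^2.\tag{6}$$

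So the term of $d^*$ indexed by $(i,j)$ has order $\log(r_ir_j)/(U_i-U_j)^2$. Since $r_1r_n\ge n-1$, this proves (2).

For $0<s<1$, the value $\phi_s(x,y)$ decreases as $x$ and $y$ move toward each other. Each $g_k$ is monotone in $u$, so

$$H_s(u,v)\le H_s(u',v')\qquad\text{if }v'\le v\le u\le u'.\tag{7}$$

**Chernoff bound for convex sets.** Let $X\in\mathbb N^q$ have mean $\lambda$, and suppose that each slot independently adds one to at most one coordinate. Then $\log\mathbb Ee^{\langle\theta,X\rangle}\le\sum_z\lambda_z(e^{\theta_z}-1)$. Define

$$\mathcal D(x\|\lambda)=\sum_z\Big(x_z\log\frac{x_z}{\lambda_z}-x_z+\lambda_z\Big)=\sup_\theta\Big\{\langle\theta,x\rangle-\sum_z\lambda_z(e^{\theta_z}-1)\Big\}.\tag{8}$$

Since $X$ is bounded, Markov's inequality and the minimax theorem give, for every closed convex $\mathcal C\subseteq[0,\infty)^q$,

$$\mathbb P(X\in\mathcal C)\le\exp\Big(-\inf_{x\in\mathcal C}\mathcal D(x\|\lambda)\Big).\tag{9}$$

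**Gärtner–Ellis theorem** (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $\ell\to\infty$ and $\ell^{-1}\log\mathbb Ee^{tZ}\to\Lambda(t)$ for all real $t$, with $\Lambda$ finite and differentiable. Then $Z/\ell\to\Lambda'(0)$ in probability. Moreover, for fixed $t$ and $\eta>0$,

$$\mathbb P\big(|Z/\ell-\Lambda'(t)|<\eta\big)\ge\exp\big(-\ell\,[t\Lambda'(t)-\Lambda(t)+o(1)]\big).\tag{10}$$

### A.2 Paths from top items to bottom items

We prove the path property in an abstract setting, so that it applies to both Step 1 and Step 4. The slots are independent, and each is *active* with probability at most $p$. An active slot adds one to at most one coordinate of $X_i\in\mathbb N^q$, for each $i$ in its menu. Put $Y_{iz}=\sigma_zX_{iz}/\sqrt d$ for fixed signs $\sigma_z$, and put $\mu_i=\mathbb EY_i$.

**Lemma A.1.** *Assume $d\ge d^*$ and $q\le n$. Suppose that for some $\kappa\in(0,1]$,*

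$$\mu_i-\mu_K\succeq\kappa\|\mu_i-\mu_K\|-1\ \ (i\le K),\qquad \mu_K-\mu_j\succeq\kappa\|\mu_j-\mu_K\|-1\ \ (j>K).\tag{11}$$

*Let $w\ge C_1q\log(2/\kappa)$, where $C_1$ is a large constant. Draw an arc $a\to b$ when $Y_b\preceq Y_a+2w+2$. With probability at least $1-e^{-w}-O(n^{-2})$, each top item has a path to each bottom item.*

**Proof.** Write $\xi_i=Y_i-\mu_i$. Let $\Omega$ be the event that the following three statements hold.

1. Each item lies in at most $Cd$ active slots.
2. For each $i$, $\|\xi_i\|\le C\sqrt{\log n}$.
3. For all $i\ne j$, the part of $Y_j$ that comes from slots containing $i$ is within distance 1 of its mean.

We claim that $\mathbb P(\Omega^c)=O(n^{-4})$. The first two statements follow from Bernstein's inequality and $d\ge c\log n$. The third concerns deviations of size $\sqrt d$ in Bernoulli sums of mean at most $md/n$. If $d>\sqrt n$, Bernstein's inequality bounds each such probability by $2e^{-cn^{1/4}}$. If $d\le\sqrt n$, only an upward deviation is possible, and its probability is at most $(m/\sqrt n)^{\sqrt d}$. The claim follows by a union bound.

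**Part 1: a covering property implies the lemma.** Call $i$ *stray* if $\|\xi_i\|>\max\{w,\kappa\|\mu_i-\mu_K\|\}$. For a stray item, put $a=\lceil\|\xi_i\|\rceil$ and

$$y_{i,b}=Y_i-(b/a)\,\xi_i,\qquad b=0,\dots,a.$$

These points lead from $Y_i$ to $\mu_i$ in steps of length at most 1. Suppose that, for every stray item, each of these points has a profile within distance $w$.

Items whose profiles are within $2w+1$ of each other are joined by arcs in both directions. So a stray top item has a path to an item $i'$ with $\|Y_{i'}-\mu_i\|\le w$. By (11), $Y_{i'}\succeq\mu_K-w-1$. A top item that is not stray satisfies this inequality itself, again by (11). Similarly, every bottom item can be reached from an item $j'$ with $Y_{j'}\preceq\mu_K+w+1$. Either $i'=j'$ or $i'\to j'$ is an arc, which gives the required path.

**Part 2: the covering property holds.** Let $E_{i,a,b}$ be the event that $\Omega$ holds, $i$ is stray, $\lceil\|\xi_i\|\rceil=a$, and no profile lies within $w$ of $y_{i,b}$. Since $\|Y_i-y_{i,b}\|\le b$, this event is empty unless $w<b\le a\le C\sqrt{\log n}+1$. Fix such a triple and put $t=b/a$.

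Let $\omega$ be the configuration of all slots. Form $\omega'$ by resampling each slot containing $i$ independently with probability $t$. The pair $(\omega,\omega')$ is exchangeable, and $\mathbb E[\xi_i'\mid\omega]=(1-t)\xi_i$. Given $\omega\in\Omega$, each coordinate of $X_i'-X_i$ is a sum of independent terms in $[-1,1]$. A term is nonzero with probability at most $t$ if its slot is active in $\omega$, and at most $tp$ otherwise. The total variance is thus $O(td)$. Bernstein's inequality gives

$$\mathbb P\big(\|\xi_i'-(1-t)\xi_i\|\ge y\mid\omega\big)\le2q\exp\big(-c\min\{y^2/t,\ y\sqrt d\}\big),\qquad\omega\in\Omega.\tag{12}$$

For $y=w/4$, the right side is at most $1/2$ if $C_1$ is large.

Suppose that $\omega\in E_{i,a,b}$, that $\omega'\in\Omega$, and that $\|\xi_i'-(1-t)\xi_i\|<w/4$. Then $Y_i'$ is within $w/4$ of $y_{i,b}$. Every other profile has moved by at most 2, by statement 3. We may assume $w\ge8$. Then $\omega'$ belongs to the event

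$$F_{i,a}=\Omega\cap\big\{\|Y_i-\mu_K\|\le3a/\kappa,\ \text{ and }\ \|Y_i-Y_j\|>1\text{ for all }j\ne i\big\}.$$

In addition,

$$\|\xi_i-(1-t)\xi_i'\|\ge\|\xi_i\|-\|\xi_i'\|\ge t\|\xi_i\|-w/4\ge b-1-w/4\ge b/2.$$

Now apply (12) with $\omega$ and $\omega'$ exchanged and $y=b/2$. Since $a=O(\sqrt d)$, the minimum in the exponent is at least $cab\ge caw$. Hence

$$\tfrac12\mathbb P(E_{i,a,b})-\mathbb P(\Omega^c)\le2q\,e^{-caw}\,\mathbb P(F_{i,a}).$$

A ball of radius $3a/\kappa$ contains at most $(7a/\kappa)^q$ points at mutual distance greater than 1. Therefore $\sum_i\mathbb P(F_{i,a})\le(7a/\kappa)^q$, a bound with no factor of $n$. Summing over the $O(n\log n)$ triples gives

$$\sum_{i,a,b}\mathbb P(E_{i,a,b})\le\sum_{a>w}4qa\,(7a/\kappa)^qe^{-caw}+O(n^{-2}).$$

For large $C_1$, the term indexed by $a$ is at most $e^{-caw/2}\le e^{-2a}$. The sum over $a$ is then at most $e^{-w}$. ∎

### A.3 The pilot sample and the mean profiles

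Assume $d\ge d^*$, so that $\gamma=d^{-2/3}\to0$. Sampling opponents with or without replacement gives laws at total variation distance $O(1/n)$. Hence $\tau_i=\tau(U_i)+O(1/n)$. Put $e_i=|\hat\tau_i-\tau(U_i)|$. With probability tending to one:

- (P1) each item lies in at most $2d^{1/3}+C\log n$ pilot slots;
- (P2) $n^{-1}\sum_ie_i=o(1)$;
- (P3) if $d>n$, then $\max_ie_i\le n^{-1/10}$.

Here (P1) and (P3) follow from Bernstein's inequality. Property (P2) follows from $\mathbb Ee_i\le d^{-1/6}+O(1/n)$ and Markov's inequality.

Condition on a set of pilot slots and outcomes satisfying (P1)–(P3). The bins are now fixed. The other slots are independent, and each is offered with probability $p'=p(1-\gamma)/(1-p\gamma)$, which lies in $[(1-\gamma)p,p]$. Let $\lambda_{iz}$ be the conditional mean of $X_{iz}$.

A tuple of opponents $\mathbf j\in[n]^{m-1}$ and an outcome $k\in\{0,\dots,m-1\}$ determine a mark. Let $\nu$ give mass $n^{-(m-1)}$ to each pair $(\mathbf j,k)$, and regard a mark as a set of such pairs. Define

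$$P_u(z)=\int_zg_k(u,U_{\mathbf j})\,d\nu.$$

Every nonempty bin has at least $n/(L+1)^2$ items. With (3), this shows that for $u>v$,

$$\nu(z)\ge(L+1)^{-2(m-1)},\qquad P_u(z)\asymp\nu(z),\qquad\sigma_z\big(P_u(z)-P_v(z)\big)\asymp\nu(z)(u-v).\tag{13}$$

**Lemma A.2.** *Uniformly over $i$, $z$ and $L\le M$,*

$$\lambda_{iz}=(1+o(1))\,dP_{U_i}(z),\qquad \lambda_{iz}-\lambda_{Kz}=(1+o(1))\,d\big(P_{U_i}(z)-P_{U_K}(z)\big)+o(\sqrt d).$$

**Proof.** Let $P^{(i)}(z)$ be the probability of mark $z$ in a uniformly random menu containing $i$. Then $P^{(i)}(z)=P_{U_i}(z)+O(1/n)$. By (P1) and $p\le\min\{1,d/(n-1)\}$, removing the pilot slots changes a mean by at most $p(2d^{1/3}+C\log n)=o(\sqrt d)$. So

$$\lambda_{iz}=(p'/p)\,d\,P^{(i)}(z)+o(\sqrt d).$$

By (13), $\nu(z)$ is much larger than both $n^{-1/2}$ and $d^{-1/2}$. This proves the first claim.

For the second claim, put $h=|U_i-U_K|$. We must control the error $O(d/n)$ made in replacing $P^{(i)}$ and $P^{(K)}$ by $P_{U_i}$ and $P_{U_K}$. If $d\le n$, this error is $o(\sqrt d)$. If $h\ge n^{-1/2}$, it is $o(d\nu(z)h)$.

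In the remaining case, (P3) and the monotonicity of $\tau(\cdot)$ give $|\hat\tau_i-\hat\tau_{(K)}|=O(n^{-1/10})$, and the same bound holds for item $K$. So $i$ and $K$ share a bin at every level. Let $\mathbf j$ be a random tuple of distinct opponents of $i$, and form $\mathbf j'$ by replacing $K$ with $i$. Then $\mathbf j'$ is a random tuple of distinct opponents of $K$, with the same bins as $\mathbf j$. Hence

$$P^{(i)}(z)-P^{(K)}(z)=\mathbb E\sum_k\mathbf 1\{(\mathbf j,k)\in z\}\big[g_k(U_i,U_{\mathbf j})-g_k(U_K,U_{\mathbf j'})\big].$$

The bracket is $O(h)$. Replacing $\mathbf j'$ by $\mathbf j$, and then $\mathbf j$ by independent uniform items, affects only events of probability $O(1/n)$. The difference therefore equals $P_{U_i}(z)-P_{U_K}(z)+O(h/n)$, which suffices. ∎

The same coupling, with all items in one bin, gives for all $i$ and $j$

$$\tau_i-\tau_j=\big(1+O(1/n)\big)\big(\tau(U_i)-\tau(U_j)\big).\tag{14}$$

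Next we show that binning loses little information.

**Lemma A.3.** *Assume also that $d\delta^2\to\infty$. For each $\eta>0$ there is a fixed level $L$ such that, for large $n$,*

$$\sum_z\phi_s(\lambda_{iz},\lambda_{jz})\ge(1-\eta)\,d\,H_s(U_i,U_j)\qquad\text{for all }i\le K<j,\ \ 0<s<1.$$

*Moreover, $0<\sigma_z\log(\lambda_{iz}/\lambda_{jz})\le C(U_i-U_j)$ for these pairs.*

**Proof.** Merging moves at most $n/(L+1)$ items. In each bin, choose as representative an unmoved member with the least error $e$. Let $\tilde U_i$ be the partworth of the representative of $i$'s bin. If $i$ was not moved, then $|\tau(U_i)-\tau(\tilde U_i)|\le1/L+2e_i$. Since $\tau'\ge c$, (P2) gives

$$n^{-1}\sum_i|U_i-\tilde U_i|\le C/L+o(1).\tag{15}$$

Fix $u>v$ and define

$$\mathbf t(\mathbf j,k)=\Big(g_k(u,U_{\mathbf j}),\ g_k(v,U_{\mathbf j}),\ \frac{g_k(u,U_{\mathbf j})-g_k(v,U_{\mathbf j})}{u-v}\Big)\in[c,1]^2\times[-C,C].$$

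Let $\bar{\mathbf t}$ be the $\nu$-average of $\mathbf t$ over each mark. Let $\tilde{\mathbf t}$ be defined like $\mathbf t$, with $\tilde U$ in place of $U$. By the symmetry of $G$, the function $\tilde{\mathbf t}$ is constant on each mark. Therefore

$$\int\|\mathbf t-\bar{\mathbf t}\|\,d\nu\le2\int\|\mathbf t-\tilde{\mathbf t}\|\,d\nu.$$

The functions $g_k$ and $\partial_ug_k$ are uniformly continuous. By (15) and Markov's inequality, the right side is as small as we wish, uniformly in $u$ and $v$, once $L$ and then $n$ are large.

Put $\Phi_s(\mathbf t)=t_3^2\,\chi(s,t_1,t_2)$. This function is Lipschitz on the box above, uniformly in $s\in[0,1]$. By (4) and homogeneity,

$$\frac{H_s(u,v)}{s(1-s)(u-v)^2}=\int\Phi_s(\mathbf t)\,d\nu,\qquad\frac{\sum_z\phi_s(P_u(z),P_v(z))}{s(1-s)(u-v)^2}=\int\Phi_s(\bar{\mathbf t})\,d\nu.$$

The first integral is at least $c$ by (5). So we can fix $L$ such that the second is at least $1-\eta/2$ times the first.

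Finally, apply Lemma A.2 to a top item $i$ and a bottom item $j$. The main terms of $\lambda_{iz}-\lambda_{Kz}$ and $\lambda_{Kz}-\lambda_{jz}$ have the same sign. Also $\sqrt d=o(d\delta)$, and $L$ is fixed. Hence

$$\lambda_{iz}-\lambda_{jz}=(1+o(1))\,d\big(P_{U_i}(z)-P_{U_j}(z)\big).$$

By (4), $\phi_s(\lambda_{iz},\lambda_{jz})=(1+o(1))\,d\,\phi_s(P_{U_i}(z),P_{U_j}(z))$ uniformly, which proves the first claim. The second follows from the last display, Lemma A.2 and (13). ∎

### A.4 Sample complexity for exact top-$K$ recovery

**Proof of Lemma 4.1.** Condition on the pilot as in Appendix A.3. By Lemma A.2 and (13), for $i\le K$ every coordinate of $\mu_i-\mu_K$ lies between

$$c(L+1)^{-2(m-1)}\sqrt d\,|U_i-U_K|-o(1)\qquad\text{and}\qquad C\sqrt d\,|U_i-U_K|+o(1).$$

The same holds for $\mu_K-\mu_i$ when $i>K$. So (11) holds with $\kappa=c(L+1)^{-2(m-1)}$, for a smaller $c$, and then $q\log(2/\kappa)=O(L^m)$. For large $x_0$, Lemma A.1 applies at every level with $w=x_0L^m/3$, and $2w+2\le x_0L^m$. Increasing $x$ only adds arcs. The total failure probability is at most

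$$\sum_{L\ge1}e^{-x_0L^m/3}+O(Mn^{-2})\le2e^{-x_0/3}+o(1).$$

For Step 1, apply Lemma A.1 without conditioning, with $q=1$, $Y_i=W_i/\sqrt d$, $\kappa=1$ and $w=(\log n)^{1/4}$. Condition (11) holds by (14). If the test in Step 1 passes, then

$$Y_{(K)}-Y_{(K+1)}\ge\tfrac1{10}\sqrt{\log n}\,\sqrt{W_{(K)}/d}.$$

If $d\ge C\log n$ for a large $C$, then with probability tending to one all $W_i$ are at least $cd$. Otherwise, passing the test implies $W_{(K)}\ge(\log n)/100\ge cd$. In both cases the gap exceeds $2w+2$, so no arc enters the returned set. A wrong set omits a top item and contains a bottom item, and the path between them would have to enter it. So the returned set is $\mathcal S^*$. ∎

**Proof of Lemma 4.2.** Let $\eta\in(0,1/2)$ be small in terms of $\varepsilon$. Take $L$ from Lemma A.3 and condition on the pilot.

We first bound the deviation of each item. Suppose that $\mathcal D(X_i\|\lambda_i)\ge t$ for an integer $t\ge q$. Then there are integers $0\le t_z\le\mathcal D(X_{iz}\|\lambda_{iz})$ with sum $t-q$. Once these integers and the signs of $X_{iz}-\lambda_{iz}$ are fixed, $X_i$ is confined to a product of closed intervals. So (9) gives

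$$\mathbb P\big(\mathcal D(X_i\|\lambda_i)\ge t\big)\le\big(2e(t+1)\big)^qe^{-t}.$$

Here $q$ is bounded, and each depth occurs at most twice. Put $A=\sqrt d\,\delta$, which tends to infinity. A union bound shows that, with probability tending to one,

$$\mathcal D(X_i\|\lambda_i)\le(1+\eta)\log r_i+A\qquad\text{for all }i.\tag{16}$$

Fix $i\le K<j$. Put $h=U_i-U_j$ and $J_s=J_s(U_i,U_j)$. By the definition of $d^*$, some $s\in(0,1)$ satisfies $dJ_s\ge(1+\varepsilon/2)Q_s$. Move $s$ to the nearest point of $[\eta,1-\eta]$. This multiplies $Q_s$ by at most $1/(1-\eta)$, and by (5) it multiplies $J_s$ by at least $1-C\eta$. For small $\eta$, the new $s$ therefore satisfies

$$(1+\eta)Q_s\le(1-2\eta)\,dJ_s.\tag{17}$$

Let $\theta_z=\log(\lambda_{iz}/\lambda_{jz})$. In the supremum in (8), use the vector $-(1-s)\theta$ for item $i$ and the vector $s\theta$ for item $j$. This gives

$$s\,\mathcal D(X_i\|\lambda_i)+(1-s)\,\mathcal D(X_j\|\lambda_j)\ge\sum_z\phi_s(\lambda_{iz},\lambda_{jz})-s(1-s)\langle\theta,X_i-X_j\rangle.$$

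Divide by $s(1-s)$ and apply Lemma A.3, (16) and (17):

$$\langle\theta,X_i-X_j\rangle\ge(1-\eta)dJ_s-(1+\eta)Q_s-2A/\eta\ge\eta\,dJ_s-2A/\eta\ge c\eta\,dh^2.$$

The last step uses (5) and $A=o(dh^2)$. By Lemma A.3, the left side equals $\sqrt d\sum_z|\theta_z|(Y_{iz}-Y_{jz})$, and $|\theta_z|\le Ch$. Hence $\max_z(Y_{iz}-Y_{jz})\ge c\eta\sqrt d\,h/q$. Since $h\ge\delta$, the lemma follows. ∎

**Proof of Theorem 4.3.** Fix a large integer $x_0$, and suppose that the conclusions of Lemmas 4.1 and 4.2 hold. If Step 1 returns a set, that set is correct.

Otherwise, let $L$ be the level in Lemma 4.2. For large $n$ we have $x_0,L\le M$ and $c_\varepsilon\sqrt d\,\delta>x_0L^m$. So $\mathcal G_{x_0,L}$ has no arc from a bottom item to a top item, while every top item reaches every bottom item. Thus $\mathcal S^*$ is an initial segment of every topological order of its components. Step 4 therefore stops at some $x\ge x_0$.

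No arc of the graph at which Step 4 stops enters the returned set. By the path property, that set is $\mathcal S^*$. The failure probability is thus at most $2e^{-x_0/3}+o(1)$. The algorithm does not depend on $x_0$, so we may let $x_0\to\infty$. ∎

**Proof of Theorem 4.4.** Fix $i\le K<j$. Put $\alpha=\sqrt{d\tau_i}$, $\beta=\sqrt{d\tau_j}$ and $t=\frac1{10}\sqrt{\log n}$. The hypothesis gives

$$(\alpha-\beta)^2\ge\frac{d(\tau_K-\tau_{K+1})^2}{2(\tau_K+\tau_{K+1})}\ge3.5\log n,$$

and so $\alpha-\beta-t\ge\sqrt{3\log n}$.

The set $\{(x,y):\sqrt x\le\sqrt y+t\}$ is closed and convex. Take a point $(a^2,b^2)$ in it. Moving $b$ to the nearest point of $[\beta,\alpha-t]$, and then setting $a=b+t$, does not increase $\mathcal D(a^2\|\alpha^2)+\mathcal D(b^2\|\beta^2)$. For $y\ge0$, the quantity

$$\mathcal D\big(a^2\|(a+y)^2\big)=\int_0^y2r\Big(1+\frac a{a+r}\Big)dr$$

is nondecreasing in $a$. Hence, after the move,

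$$\mathcal D(a^2\|\alpha^2)+\mathcal D(b^2\|\beta^2)\ge\mathcal D\big(b^2\|(\alpha-t)^2\big)+\mathcal D(b^2\|\beta^2)\ge(\alpha-t-\beta)^2.$$

The last step uses $\min_x[\mathcal D(x\|\lambda)+\mathcal D(x\|\lambda')]=(\sqrt\lambda-\sqrt{\lambda'})^2$. Applying (9) to $(W_i,W_j)$ gives $\mathbb P(\sqrt{W_i}\le\sqrt{W_j}+t)\le n^{-3}$. By a union bound over the pairs, Step 1 returns $\mathcal S^*$ with probability at least $1-K/n^2$. ∎

### A.5 Lower bound on the sample complexity

**Proof of Theorem 5.1.** Let the permutation $\pi$ map labels to ranks. Write $\mathbb P_\pi$ for the law of the data and $T_\pi$ for the set of top labels. For $i\le K<j$, let $\mathcal L_{ij}=d\mathbb P_{(ij)\pi}/d\mathbb P_\pi$ be the likelihood ratio for swapping ranks $i$ and $j$. Put $\Sigma=\sum_{i\le K<j}\mathcal L_{ij}$. For any estimator $\hat T$,

$$\mathbb E[\Sigma\,\mathbf 1_{\rm success}]=\frac1{n!}\sum_{\pi,i,j}\mathbb P_{(ij)\pi}(\hat T=T_\pi)=\frac1{n!}\sum_{\pi,i,j}\mathbb P_\pi(\hat T=T_{(ij)\pi})\le\mathbb P(\text{failure}).$$

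The inequality holds because the sets $T_{(ij)\pi}$ differ from each other and from $T_\pi$. Thus, for every $x>0$,

$$\mathbb P(\text{success})\le\mathbb P(\Sigma\le x)+\mathbb P(\text{failure})/x.\tag{18}$$

The law of $\Sigma$ does not depend on $\pi$, so we take $\pi$ to be the identity.

For part (b), $\log\mathcal L_{K,K+1}$ is a sum of independent terms over at most $2d/p$ slots. Each term has mean and second moment $O(p\delta^2)$. The sum therefore has bounded mean and variance. So $\mathbb P(\Sigma\le x)\le1/2$ for some constant $x>0$, and (18) gives $\mathbb P(\text{failure})\ge x/(2+2x)$.

For part (a), it suffices to show that $\Sigma\to\infty$ in probability. We may pass to subsequences.

**Part 1: two groups of nearly identical items.** Let $(i^*,j^*)$ attain the maximum in $d^*$. Put $\ell=\log(r_{i^*}r_{j^*})$ and $h=U_{i^*}-U_{j^*}$. By (5) and (6), $\ell\asymp d^*h^2\ge d^*\delta^2$. So $\ell\to\infty$ and $dh^2=O(\ell)$. We may assume that $\ell^{-1}\log r_{i^*}\to\alpha$ and $\ell^{-1}\log r_{j^*}\to\beta=1-\alpha$.

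Split $[U_{j^*},U_{i^*}]$ into $\lceil\ell\rceil$ equal intervals. By the pigeonhole principle, one interval contains the partworths of a set $\mathcal A$ of $\lceil r_{i^*}/\lceil\ell\rceil\rceil$ top items. Likewise, one contains those of a set $\mathcal B$ of $\lceil r_{j^*}/\lceil\ell\rceil\rceil$ bottom items. Then

$$|\mathcal A|=e^{(\alpha+o(1))\ell},\qquad|\mathcal B|=e^{(\beta+o(1))\ell},\qquad|\mathcal A\cup\mathcal B|=o(n).$$

Let $u$ be the partworth of one member of $\mathcal A$, and $v$ that of one member of $\mathcal B$. By (4), the functions $s\mapsto dH_s(u,v)/\ell$ and their first two derivatives are uniformly bounded on compact sets. By the Arzelà–Ascoli theorem, we may assume that they converge on $\mathbb R$ to a continuously differentiable function $\psi$. We have $\psi(0)=\psi(1)=0$. From (7) and $d\le(1-\varepsilon)d^*$,

$$\psi(s)\le(1-\varepsilon)\big(s\alpha+(1-s)\beta\big),\qquad0\le s\le1.\tag{19}$$

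**Part 2: independent scores.** Call a slot *private* to $a\in\mathcal A\cup\mathcal B$ if its menu meets $\mathcal A\cup\mathcal B$ exactly in $a$. All but an $o(1)$ fraction of the slots containing $a$ are private. For such a slot, write $g_k(\cdot)$ for $g_k(\cdot,\mathbf v)$, where $\mathbf v$ lists the opponents' partworths. Let $Z_a$ be the sum of $\log(g_k(u)/g_k(v))$ over the offered private slots of $a$, where $k$ is the observed outcome. The $Z_a$ are independent.

Fix a real $s$ and $j\in\mathcal B$. A private slot contributes a factor $1+pb$ to $\mathbb Ee^{sZ_j}$, where

$$b=\sum_kg_k(U_j)\Big[\Big(\frac{g_k(u)}{g_k(v)}\Big)^s-1\Big]=-\sum_k\phi_s\big(g_k(u),g_k(v)\big)+O_s(h^2/\ell).$$

Here we used that the bracket is $O_s(h)$ and that $|U_j-v|\le h/\ell$. In particular $b=O_s(h^2)$. Also $ph^2\le dh^2/(n-1)\to0$. The opponents in a random private slot are within $o(1)$ of independent uniform items in total variation. We sum the logarithms of the factors, and argue in the same way for $i\in\mathcal A$. Uniformly over the items, this gives

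$$\ell^{-1}\log\mathbb Ee^{sZ_j}\to-\psi(s),\qquad\ell^{-1}\log\mathbb Ee^{(s-1)Z_i}\to-\psi(s).\tag{20}$$

**Part 3: the scores approximate the likelihood ratios.** For $i\in\mathcal A$ and $j\in\mathcal B$, put $E_{ij}=\log\mathcal L_{ij}-(Z_j-Z_i)$. This is a sum of independent bounded terms, one for each slot containing $i$ or $j$. An offered private slot of $i$ contributes

$$\log\frac{g_k(U_j)}{g_k(v)}+\log\frac{g_k(u)}{g_k(U_i)}=O(h/\ell).$$

Each logarithm has mean $O(h^2/\ell^2)$ under the law in its denominator, and that law is within $O(h)$ of the true law. So the contribution has mean $O(h^2/\ell)$. The same bounds hold for the private slots of $j$.

Any other offered slot contributes a log-likelihood ratio of size $O(h)$ and mean $O(h^2)$. The expected number of these slots is $o(d)$.

Altogether, the absolute means and the second moments of the terms sum to $o(dh^2)=o(\ell)$. Hence $\log\mathbb Ee^{-tE_{ij}}\le o(\ell)$ for each fixed $t$, uniformly in $i$ and $j$. Fix $\eta>0$ and take $t=2/\eta$. By Markov's inequality and a union bound over at most $e^\ell$ pairs, with probability tending to one

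$$\log\mathcal L_{ij}\ge Z_j-Z_i-\eta\ell\qquad\text{for all }i\in\mathcal A,\ j\in\mathcal B.\tag{21}$$

**Part 4: many pairs have nearly equal scores.** Let $s$ maximize $\psi(s)-s\alpha-(1-s)\beta$ over $[0,1]$. Call an item $a$ *matched* if $|Z_a/\ell+\psi'(s)|<\eta$. By (10) and (20), the expected numbers of matched items in $\mathcal A$ and $\mathcal B$ are at least $e^{(\zeta_{\mathcal A}-o(1))\ell}$ and $e^{(\zeta_{\mathcal B}-o(1))\ell}$, where

$$\zeta_{\mathcal A}=\alpha-\psi(s)-(1-s)\psi'(s),\qquad\zeta_{\mathcal B}=\beta-\psi(s)+s\psi'(s).$$

By independence, each count concentrates around its mean when its exponent is positive. There are three cases.

- If $0<s<1$, then $\psi'(s)=\alpha-\beta$. Both exponents equal $s\alpha+(1-s)\beta-\psi(s)$, which is positive by (19).
- If $s=0$, then $\psi'(0)\le\alpha-\beta$, so $\zeta_{\mathcal A}\ge\beta$. If $\beta=0$, then (19) gives $\psi'(0)\le1-\varepsilon$, so $\zeta_{\mathcal A}\ge\varepsilon$. Thus $\zeta_{\mathcal A}>0$ either way. Any one item of $\mathcal B$ is matched with probability tending to one, because $Z_j/\ell\to-\psi'(0)$.
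- The case $s=1$ is symmetric, with $\mathcal A$ and $\mathcal B$ exchanged.

So there is a $\zeta>0$, independent of $\eta$, such that with probability tending to one at least $e^{\zeta\ell}$ pairs in $\mathcal A\times\mathcal B$ have both items matched. By (21), each such pair has $\mathcal L_{ij}\ge e^{-3\eta\ell}$. Taking $\eta=\zeta/6$ gives $\Sigma\ge e^{\zeta\ell/2}\to\infty$. ∎

**Proof of Corollary 5.2.** Let $d=mN/n$. Theorem 5.1(b), applied along subsequences, shows that $d\delta^2\to\infty$. Suppose that $d\le(1-\eta)d^*$ along a subsequence, for some $\eta>0$. Then $d^*\delta^2\to\infty$ along it, and Theorem 5.1(a) gives a contradiction. So $\liminf d/d^*\ge1$. For large $n$ we then have $(1+\varepsilon)d\ge(1+\varepsilon/2)d^*$, and Theorem 4.3 applies. ∎

### A.6 Effect of the menu size, and the Borda count

**Proof of Theorem 6.1.** By (4), $J_s(u,v)=(\frac12+o(1))I(u-v)^2$ uniformly in $s\in(0,1)$, whenever $u-U_K$ and $v-U_K$ tend to zero. By (7), $J_s(U_i,U_j)\ge J_s(U_K,U_{K+1})$ for all $i\le K<j$. With (6), this proves the upper bound.

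For a crowded cutoff, take the deepest item of each crowd. This pair has $U_i-U_j=(1+o(1))\delta$ and $\inf_sQ_s=(1+o(1))\Gamma$, which proves equality.

When all the partworths in a menu are equal, $g_k=1/m$. With $a_m=\int f^2F^{m-2}$, the proof of Lemma 2.1 gives $\partial_ug_k=-a_m$ for $k\ge1$, and so $\partial_ug_0=(m-1)a_m$. By continuity, $I\to m^2(m-1)a_m^2=c_m/m$.

For the table, write $a_m=\int_0^1f(F^{-1}(t))\,t^{m-2}dt$. The function $f(F^{-1}(t))$ equals $-t\log t$ for Gumbel noise, $1-t$ for exponential noise, and $\sin^2(\pi t)/\pi$ for Cauchy noise. For normal noise, integration by parts gives $\mathbb E\max_{i\le m}\epsilon_i=m(m-1)a_m$. ∎

**Proof of Theorem 7.1.** Write $\tau=\tau(U_K)$ and $\tau'=\tau'(U_K)$. By Theorem 6.1, $d/\log n\to\infty$. For an item $a$ in either crowd, put

$$V_a=\frac{W_a-d\tau_a}{\sqrt{d\tau\log n}}.$$

The count $W_a$ is a sum of independent Bernoulli variables with parameters at most $p\to0$, and $\tau_a/\tau\to1$. Hence $\log\mathbb Ee^{tV_a\log n}=(t^2/2+o(1))\log n$. By (10), both $\mathbb P(V_a\ge y)$ and $\mathbb P(V_a\le-y)$ are at least $n^{-y^2/2-o(1)}$ for each fixed $y>0$. Also $V_a\to0$ in probability.

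Each slot gives a win to at most one item, so the counts $W_a$ are negatively associated (Dubhashi and Ranjan, 1998). The probability that they all lie below given levels, or all above, is thus at most the product of the individual probabilities. Taking the maximum over the bottom crowd and the minimum over the top crowd, we obtain

$$\max_jV_j\ge\sqrt{\frac{2\log(n-K)}{\log n}}-o_{\mathbb P}(1),\qquad\min_iV_i\le-\sqrt{\frac{2\log K}{\log n}}+o_{\mathbb P}(1).$$

If one of the square roots tends to zero, a single item gives the corresponding bound. By (14), $\tau_i-\tau_j=(1+o(1))\tau'\delta$ across the two crowds. So some bottom item $j$ and top item $i$ satisfy

$$W_j-W_i\ge(1-o_{\mathbb P}(1))\sqrt{2d\tau\Gamma}-(1+o(1))\,d\tau'\delta.$$

By Theorem 6.1, $\mathcal Rd^*=(2+o(1))\tau\Gamma/(\tau'\delta)^2$. Since $d\le(1-\varepsilon)\mathcal Rd^*$, the right side is positive with probability tending to one. The Borda count then fails.

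Applying the Cauchy–Schwarz inequality separately to wins and to losses gives $I\ge\tau'^2/\tau+\tau'^2/(1-\tau)$. This is the bound $\mathcal R\ge1/(1-\tau)$.

Under the MNL model, $I=\tau'=\mathbb E[g_0(1-g_0)]$, so $\mathcal R=\mathbb E[g_0]/\mathbb E[g_0(1-g_0)]$. Take $K=\lfloor n/2\rfloor$. Place $\lceil n/\log n\rceil$ top items at $B/2$ and as many bottom items at $B/2-\delta$. Place the other top items at $B$ and the other bottom items at $0$. The cutoff is crowded. As $n\to\infty$ and then $B\to\infty$, we have $\mathbb E[g_0]\to2^{-(m-1)}$ and $\mathbb E[g_0(1-g_0)]\to0$. So for a suitable fixed $B$, the ratio $\mathcal R$ exceeds any given constant for all large $n$. ∎
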